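# Cross-sectional Dependence in Idiosyncratic Volatility with Volatility Jumps of Infinite Variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dependence between idiosyncratic volatilities is measured by the continuous quadratic covariation $[H(C),G(C)]^c_T$ of two functions of the spot covariance matrix $C$. Kalnina and Tewou proved a central limit theorem for estimators of this quantity when $C$ jumps finitely often. We obtain the same rate and the same asymptotic covariance matrix when the jumps of $C$ have any activity index below two. Apart from mean-square regularity of the coefficients, we require only that the smaller of the jumps of $H(C)$ and $G(C)$ be summable. Price jumps may also have infinite variation. The threshold is sharp: if the common jumps have index $\rho\in(1,2)$, the minimax error at sampling interval $\Delta_n$ is of exact order $(\Delta_n^{1/2}/\log(1/\Delta_n))^{1-\rho/2}$, and our estimator attains it. For stable-like volatility jumps, an extrapolation restores the central limit theorem at every index below two. We also estimate the asymptotic covariance matrix, which yields feasible tests.

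## 1 Introduction

The idiosyncratic volatility (IdioVol) of a stock is the variance of the return component that a factor model leaves unexplained. The IdioVols of different stocks move together (Herskovic et al., 2016). Each is a nonlinear function of the spot covariance matrix $C$ of stock and factor returns, so their co-movement is measured by continuous quadratic covariations $[H(C),G(C)]^c_T$. Kalnina and Tewou (2024), henceforth KT, estimate such quantities from prices sampled at intervals of length $\Delta_n$. Their main theorem is a joint stable central limit theorem with errors of order $\Delta_n^{1/4}$.

That theorem requires volatility to jump finitely often. Option data suggest instead that volatility jumps have infinite variation (Todorov and Tauchen, 2011). Such jumps are hard to separate from the diffusive part, because most of them are smaller than the error with which $C$ can be measured.

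This paper shows that what matters is the activity of the jumps that $H(C)$ and $G(C)$ share. There are three main results.

1. The limit of KT can be attained whenever $\sum_{t\le T}|\Delta H(C)_t|\wedge|\Delta G(C)_t|<\infty$. Each process may have its own jumps of any index below two (Theorem 1).
2. If the common jumps have index $\rho\in(1,2)$, errors of order $\Delta_n^{1/4}$ are unattainable in general. We find the minimax rate, including its logarithmic factor (Theorem 4).
3. If the volatility jumps are stable-like, the limit of KT can be attained even when the common jumps have infinite variation (Theorem 5).

Our estimator replaces the truncation of volatility increments by their local empirical characteristic function. We compare the characteristic functions associated with $H+G$ and $H-G$. A jump that affects only one of $H(C)$ and $G(C)$ cancels in this comparison.

The work belongs to the literature on volatility of volatility. Vetter (2015) and Toscano et al. (2022) prove central limit theorems for one asset, and Li, Liu and Zhang (2022) add price jumps and microstructure noise. Liu, Liu, Yang and Zhou (2025) allow price jumps of infinite variation. Liu (2026) derives minimax rates under price jumps, with critical index $1$ for unrestricted compensators and $3/2$ for regular ones. In all these papers volatility is scalar and continuous. Jacod and Rosenbaum (2015) allow a covariance matrix with jumps, but prove only consistency for the quantity studied here. The table compares the closest central limit theorems.

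| | KT | Liu et al. (2025) | Theorem 1 |
|---|---|---|---|
| Estimand | $[H(C),G(C)]^c_T$ | $[C,C]_T$, one asset | $[H(C),G(C)]^c_T$ |
| Volatility jumps | finitely many | none | any index $<2$, common jumps summable |
| Price jumps | index $<1/2$ | index $<1$, plus a symmetric stable-like part of index $<3/2$ | index $<1$, plus a Lévy-driven part of index $<3/2$ |

Several of our tools come from the estimation of integrated volatility. Local logarithms of characteristic functions, the slowly vanishing normalized frequency, and extrapolation across frequencies are due to Jacod and Todorov (2014). Bull (2014) and Jacod and Todorov (2018) use characteristic functions with noisy data. Jacod and Reiß (2014) use logarithmically large frequencies, and prove lower bounds by matching characteristic exponents. Papagiannouli (2020) compares two directions in frequency space, and shows that co-jumps govern covariance estimation for a directly observed Lévy process. Here the process is latent, enters nonlinearly, and determines the law of its own measurement error, so both the upper and the lower bound need different proofs.

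Section 2 sets up the model, Section 3 defines the estimator, and Section 4 states the results. Section 5 concludes. The proofs are in the Appendix.

## 2 Model and Quantities of Interest

Let $\mathbb S$ be the space of symmetric $d\times d$ matrices, with $\langle x,y\rangle=\operatorname{tr}(xy)$, and let $\mathcal M_d$ be the cone of positive definite matrices. The filtered space $(\Omega,\mathcal F,(\mathcal F_t),\mathbb P)$ carries a $d^W$-dimensional Brownian motion $W$ and a Poisson random measure $\mu$ on $\mathbb R_+\times E$. Here $E$ is Polish, and $\mu$ has compensator $\nu=dt\otimes\lambda(dz)$ with $\lambda$ $\sigma$-finite. The log-prices $Y$ and their spot covariance matrix $C_t=\sigma_t\sigma_t^\top$ follow

$$Y_t=Y_0+\int_0^tb_s\,ds+\int_0^t\sigma_s\,dW_s+\int_0^t\gamma_s\,d\mathcal L_s+J^Y_t,\tag{1}$$

$$C_t=C_0+\int_0^t\tilde b_s\,ds+\int_0^t\tilde\sigma_s\,dW_s+\int_0^t\!\!\int_E\tilde\delta_s(z)(\mu-\nu)(ds,dz)+J^\sigma_t.\tag{2}$$

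The process $\mathcal L_t=\int_0^t\int_E\zeta(z)(\mu-\nu)(ds,dz)$ is a vector Lévy process. The coefficients $\gamma$ and $\tilde\delta$ are predictable, and the others are progressively measurable. The adapted processes $J^Y$ and $J^\sigma$ have finite variation and equal the sums of their jumps. Leverage and simultaneous jumps of $Y$ and $C$ are allowed.

The coefficient $\tilde\sigma_t$ has $d^W$ components in $\mathbb S$, so $\langle L,\tilde\sigma_t\rangle\in\mathbb R^{d^W}$ for $L\in\mathbb S$. For twice continuously differentiable $F,F':\mathcal M_d\to\mathbb R$, put

$$\overline C_t(F,F')=\langle\nabla F(C_t),\tilde\sigma_t\rangle\cdot\langle\nabla F'(C_t),\tilde\sigma_t\rangle,\qquad V(c;F,F')=2\operatorname{tr}\big(\nabla F(c)\,c\,\nabla F'(c)\,c\big),$$

and write $V_t=V(C_t;\cdot,\cdot)$. The quantity of interest is

$$[H(C),G(C)]^c_T=\int_0^T\overline C_t(H,G)\,dt.$$

In the leading example, $H$ and $G$ are IdioVols. If $\mathsf F$ indexes the return factors, the IdioVol of stock $j$ is $C_{Zj}=C_{jj}-C_{j\mathsf F}C_{\mathsf{FF}}^{-1}C_{\mathsf Fj}$.

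We measure the activity of the common jumps by

$$\mathcal J_\rho(H,G)=\sum_{t\le T}\big(|\Delta H(C)_t|\wedge|\Delta G(C)_t|\big)^{\rho\wedge1}\big(|\Delta H(C)_t|\vee|\Delta G(C)_t|\big)^{(\rho-1)_+},\qquad0<\rho<2.$$

For $H=G$ this is the sum of the $\rho$-th powers of the absolute jumps. It is zero if $H(C)$ and $G(C)$ never jump together.

## 3 Estimation

We observe $Y$ at the times $i\Delta_n\le T$ and write $\Delta^n_iY=Y_{i\Delta_n}-Y_{(i-1)\Delta_n}$. Fix $\theta>0$ and a smooth function $\chi:\mathbb R_+\to[0,1]$ that equals one on $[0,1]$ and zero on $[2,\infty)$. Set

$$k_n=\lfloor\theta\Delta_n^{-1/2}\rfloor,\qquad h_n=k_n\Delta_n,\qquad u_n=\Delta_n^{1/2}\log(1/\Delta_n).$$

The spot covariance estimator is

$$\widehat C_i=\frac1{h_n}\sum_{l=1}^{k_n}f_n(\Delta^n_{i+l}Y),\qquad f_n(y)=yy^\top\chi(\|y\|/u_n).$$

Given a tuning parameter $a_n>0$, define a frequency, a block size and a floor by

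$$v_n=a_nh_n^{-1/2},\qquad N_n=\lceil(v_n\Delta_n)^{-1}\rceil,\qquad\iota_n=\tfrac14e^{-a_n^4}.$$

Split $\{k_n,\dots,\lfloor T/\Delta_n\rfloor-2k_n\}$ into blocks $B$ of consecutive integers with $N_n\le|B|\le2N_n$. On each block, compute

$$\widehat\phi_B(F)=\frac1{|B|}\sum_{i\in B}\exp\Big(\mathrm iv_n\big\langle\nabla F(\widehat C_{i-k_n}),\widehat C_{i+k_n}-\widehat C_i\big\rangle\Big),\qquad\widehat V_B(F,F')=\frac1{|B|}\sum_{i\in B}V(\widehat C_{i-k_n};F,F'),$$

$$\widehat q_B(F)=-\frac3{a_n^2}\log\big(|\widehat\phi_B(F)|\vee\iota_n\big)-\frac3{k_nh_n}\widehat V_B(F,F).$$

Our estimator is

$$\widehat{[H(C),G(C)]^c_T}=\sum_B|B|\Delta_n\,\widehat{\overline C}_B(H,G),\qquad\widehat{\overline C}_B(H,G)=\frac{\widehat q_B(H+G)-\widehat q_B(H-G)}4.\tag{3}$$

It is set to zero if some $\widehat C_i$ is not positive definite.

The term $\widehat V_B$ removes the measurement error, as in the linearized estimator of KT. The gradient is evaluated on the preceding window, so it is known before the increment begins. The logarithm makes the contributions of diffusion and jumps additive, and the modulus removes the phase produced by drifts and asymmetric jumps. The contribution of the jumps that remains in (3) turns out to be

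$$\mathcal B_n(H,G)=\frac3{v_n^2}\sum_{t\le T}\int_0^1\sin\big(v_nw\,\Delta H(C)_t\big)\sin\big(v_nw\,\Delta G(C)_t\big)\,dw.$$

Since $|\sin x|\le|x|^p$ for $0\le p\le1$, we have

$$|\mathcal B_n(H,G)|\le3v_n^{\rho-2}\mathcal J_\rho(H,G).\tag{4}$$

## 4 Asymptotic Properties

### 4.1 Assumptions

**Assumption 1.** There are a constant $A$, positive exponents $r<1$, $r'<3/2$ and $\beta<2$, a compact convex set $\mathcal K\subset\mathcal M_d$, and a function $\Gamma$ on $E$ such that the following hold on $[0,T]$. The process $C$ takes values in $\mathcal K$. The norms of $b,\tilde b,\gamma,\tilde\sigma,\zeta$ and $\Gamma$ are at most $A$. Moreover, $\|\tilde\delta_t(z)\|\le\Gamma(z)$, and

$$\int_E(\|\zeta\|^{r'}+\Gamma^\beta)\,d\lambda\le A,\qquad\mathbb E\sum_{t\le T}\big[(\|\Delta J^Y_t\|\wedge1)^r+(\|\Delta J^\sigma_t\|\wedge1)^r\big]\le A.$$

**Assumption 2.** Let $S_t=(\sigma_t,\gamma_t,\tilde\sigma_t,\tilde\delta_t)$, with the $L^2(\lambda)$ norm on the last component. Then

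$$\int_0^{T-s}\mathbb E\|S_{t+s}-S_t\|^2\,dt\le As,\qquad0<s<T.$$

Assumption 2 holds for a bounded process that is the sum of a square-integrable martingale and a process of integrable variation. Thus the coefficients may themselves jump, and volatility may be driven by any Lévy process of index below two with a semimartingale loading. No time regularity is imposed on the drifts, on $J^Y$, or on $J^\sigma$.

Theorems 1, 2 and 5 and Corollary 3 need the assumptions only locally. It is enough that the model coincide, with probability arbitrarily close to one, with a model that satisfies them. To localize, choose a stopping time before which the bounds hold, and make $\sigma$ constant and the other coefficients zero afterwards. This adds one jump to $J^\sigma$ and a term $O(s)$ to the integral in Assumption 2.

In this way the assumptions cover the model of KT, in which $\gamma=0$, $\tilde\delta=0$, $r<1/2$, $J^\sigma$ has finite activity, and $\tilde\sigma$ is a continuous Itô semimartingale. We make one requirement that KT do not state: regularity is imposed on $\sigma$, and not only on $\sigma\sigma^\top$. This controls the spot leverage. It holds whenever $\sigma$ is a semimartingale, for example the symmetric or Cholesky root of $C$.

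### 4.2 Asymptotic Distribution

Let $H_1,G_1,\dots,H_\kappa,G_\kappa$ be twice continuously differentiable. For forms $P$ and $Q$ such as $\overline C_t$ and $V_t$, define $\kappa\times\kappa$ matrices by

$$\{P,Q\}^{p,q}=P(H_p,H_q)Q(G_p,G_q)+P(H_p,G_q)Q(G_p,H_q),$$

$$\mathcal S(P,Q)=\frac{151\theta}{140}\{P,P\}+\frac3{2\theta}\big(\{P,Q\}+\{Q,P\}\big)+\frac6{\theta^3}\{Q,Q\}.$$

Then $\Sigma_T=\int_0^T\mathcal S(\overline C_t,V_t)\,dt$ is the asymptotic covariance matrix in Theorem 1 of KT.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $a_n\to0$ with $a_n\ge1/\log(1/\Delta_n)$. Then, stably in law,*

$$\Delta_n^{-1/4}\Big(\widehat{[H_p(C),G_p(C)]^c_T}-[H_p(C),G_p(C)]^c_T-\mathcal B_n(H_p,G_p)\Big)_{p\le\kappa}\longrightarrow MN(0,\Sigma_T).\tag{5}$$

*The term $\mathcal B_n(H_p,G_p)$ can be omitted in either of the following cases:*

*(a) $\mathcal J_\rho(H_p,G_p)<\infty$ almost surely for some $\rho<1$.*

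*(b) $\mathcal J_1(H_p,G_p)<\infty$ almost surely, and $a_n\to0$ sufficiently slowly.*

**Remark 1.** In case (a), no tuning parameter depends on a jump index. In the boundary case (b), how slowly $a_n$ must vanish depends on the model.

**Remark 2.** The order $\Delta_n^{1/4}$ cannot be improved even for one asset without jumps (Hoffmann, 2002; Liu, 2026, Lemma 3.2).

### 4.3 Estimation of the Asymptotic Covariance Matrix

The block estimates also give $\widehat\Sigma_T=\sum_B|B|\Delta_n\,\mathcal S(\widehat{\overline C}_B,\widehat V_B)$. Its consistency needs no condition on the common jumps.

**Theorem 2.** *Under the assumptions that give (5), $\widehat\Sigma_T\to\Sigma_T$ in probability.*

Stable convergence then gives a feasible statement.

**Corollary 3.** *Suppose also that (a) or (b) holds for every $p$, and that $\Sigma_T$ is almost surely nonsingular. Then, in law,*

$$\Delta_n^{-1/4}\,\widehat\Sigma_T^{-1/2}\Big(\widehat{[H_p(C),G_p(C)]^c_T}-[H_p(C),G_p(C)]^c_T\Big)_{p\le\kappa}\longrightarrow N(0,I_\kappa).$$

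### 4.4 Common Jumps of Infinite Variation

Fix $H$, $G$ and $\rho\in(1,2)$, and write

$$\vartheta=[H(C),G(C)]^c_T,\qquad\mathfrak r_n=\Big(\frac{\Delta_n^{1/2}}{\log(1/\Delta_n)}\Big)^{1-\rho/2}.$$

Fix also the dimensions and $A,r,r',\beta,\mathcal K$, with $\beta\ge\rho$. Let $\mathcal P_\rho$ be the class of models that satisfy Assumptions 1 and 2 and $\mathbb E\mathcal J_\rho(H,G)\le A$.

**Theorem 4.** *(i) There is $a_0>0$ such that the estimator (3) with $a_n^2=a_0\log(1/\Delta_n)$ has error $O_{\mathbb P}(\mathfrak r_n)$, uniformly over $\mathcal P_\rho$.*

*Suppose next that $d^W>d$, that $\nabla H$ and $\nabla G$ are both nonzero at some interior point of $\mathcal K$, and that $A$ is large enough.*

*(ii) There is $c>0$ such that every sequence of estimators $\widehat\vartheta_n$ satisfies*

$$\liminf_n\ \sup_{\mathcal P_\rho}\mathbb P\big(|\widehat\vartheta_n-\vartheta|>c\,\mathfrak r_n\big)\ge1/3.$$

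*(iii) For every sequence of estimators and every $c_n\to0$, there is a single model in $\mathcal P_\rho$ under which*

$$\limsup_n\mathbb P\big(|\widehat\vartheta_n-\vartheta|>c_n\mathfrak r_n\big)\ge1/3.$$

Since $\mathfrak r_n/\Delta_n^{1/4}\to\infty$, part (iii) shows that $\mathcal J_1$ in Theorem 1 cannot be replaced by $\mathcal J_\rho$ for any $\rho>1$, whatever estimator is used. The gradient condition holds for IdioVols.

Additional structure removes this obstruction. Call the volatility jumps *stable-like with index $\beta_0$* if $\tilde\delta_t(z)=\tilde\gamma_t\tilde\zeta(z)$, where $\tilde\zeta$ is vector-valued, $\tilde\gamma$ is a bounded predictable process of linear maps into $\mathbb S$, and the image $\pi$ of $\lambda$ under $\tilde\zeta$ satisfies

$$\int(\|x\|\wedge1)^r\,|\pi-\pi_0|(dx)<\infty$$

for some $\beta_0$-stable Lévy measure $\pi_0$. Asymmetric and exponentially tempered stable drivers are included.

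Let $\widehat\vartheta(a)$ be the estimator (3) with tuning parameter $a$, and put

$$D'=\widehat\vartheta(a_n)-\widehat\vartheta(2a_n),\qquad D''=\widehat\vartheta(2a_n)-\widehat\vartheta(4a_n).$$

Fix $\bar\beta<2$. Let $\widehat x$ be the point of $[0,2^{\bar\beta-2}]$ closest to $D''/D'$, with $\widehat x=0$ if $D'=0$. Define $\widehat\vartheta^*=\widehat\vartheta(a_n)-D'/(1-\widehat x)$.

**Theorem 5.** *Under the assumptions that give (5), let the volatility jumps be stable-like with an unknown index $\beta_0\le\bar\beta$. Then (5) holds without $\mathcal B_n$ when each estimator is replaced by the corresponding $\widehat\vartheta^*$.*

### 4.5 Tests

Let $\Pi=\Pi(C)$ be a vector of IdioVol factors. KT test whether $[C_{Zj},C_{Zs}]^c_T$, $[C_{Zj},\Pi]^c_T$, or the residual covariation

$$[C_{Zj},C_{Zs}]^c_T-[C_{Zj},\Pi]^c_T\big([\Pi,\Pi]^c_T\big)^{-1}[\Pi,C_{Zs}]^c_T$$

is zero. Suppose that, for some $\rho<1$,

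$$\sum_{t\le T}\Big(\|\Delta\Pi_t\|^\rho+\big(|\Delta C_{Zj,t}|\wedge|\Delta C_{Zs,t}|\big)^\rho\Big)<\infty.$$

Then every pair of functions in the three hypotheses satisfies condition (a). Corollary 3 and the delta method give asymptotically valid tests, provided $[\Pi,\Pi]^c_T$ and the relevant asymptotic variances are nonsingular. The stock-specific volatility jumps may have any index below two.

## 5 Conclusion

The limit theory for dependence between IdioVols extends to volatility jumps of infinite variation, with no change in rate or asymptotic variance. The critical index of the common jumps is one. Above it we have found the exact minimax rate, and shown that stable-like structure restores the original limit. We have not treated microstructure noise, the endpoints $r=1$ and $r'=3/2$, variance efficiency, or finite-sample tuning.

# Appendix

Section A fixes notation and Section B states the auxiliary results. Sections C–F derive the theorems from them, and Section G proves them.

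## A Notation for Proofs

We drop the index $n$ from $k,h,u,v,a,N,\iota$ and $f$, and take $n$ large. Note that $h\asymp1/k\asymp\Delta_n^{1/2}$. The positive constants $K$ and $\delta$ may change from line to line. They depend only on $A,r,r',\beta,\mathcal K,T,\theta,\chi$, the dimensions, and the functions being estimated. Because $\zeta$ and $\Gamma$ are bounded, we may assume $r',\beta\ge1$.

We treat two regimes together:

- **(I)** $a\to0$ and $a\ge1/\log(1/\Delta_n)$.
- **(II)** $a^2=a_0\log(1/\Delta_n)$, with $a_0\in(0,1]$ fixed.

The symbol $\Lambda$ stands for $Ke^{Ka^2}$. The symbol $\omega$ stands for a deterministic sequence that is at most $\Lambda$ and, in regime (I), tends to zero for each fixed model. Thus $\Lambda a$, $\Lambda\omega$ and $\Lambda h^\delta/a^2$ are all of the form $\omega$. Powers of $\log(1/\Delta_n)$ are absorbed into factors $h^\delta$.

Put $t_j=j\Delta_n$, $I_j=(t_{j-1},t_j]$, $\mathcal F^n_j=\mathcal F_{t_j}$ and $\mathbb E_j=\mathbb E[\,\cdot\mid\mathcal F^n_j]$. For an array $(U_i)$ and $p=1,2$, we write

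$$U_i=O_p(x)\quad\text{if}\quad\Big(\Delta_n\sum_i\mathbb E\|U_i\|^p\Big)^{1/p}\le Kx.$$

A quantity indexed by blocks is regarded as an array that is constant on each block. We write $\operatorname{av}_BU=|B|^{-1}\sum_{i\in B}U_i$.

If $U_i$ is $\mathcal F^n_{i+2k}$-measurable and $\mathbb E_{i-k}U_i=0$, then terms at distance at least $3k$ are orthogonal. For such an array, $U_i=O_2(x)$ implies

$$\Big\|\Delta_n\sum_iU_i\Big\|_{L^2}\le Kh^{1/2}x,\qquad\operatorname{av}_BU=O_2\big((k/N)^{1/2}x\big)=O_2(a^{1/2}h^{1/4}x).\tag{A.1}$$

Let $\mathbb X$ be the convex set of states $s=(\sigma,\gamma,\tilde\sigma,\tilde\delta)$ with $\|\sigma\|^2\le\max_{c\in\mathcal K}\operatorname{tr}c$, $\|\gamma\|\vee\|\tilde\sigma\|\le A$ and $\|\tilde\delta(z)\|\le\Gamma(z)$. Set all coefficients to zero at negative times, and define

$$S^n_j=(\sigma^n_j,\gamma^n_j,\tilde\sigma^n_j,\tilde\delta^n_j)=\frac1{\Delta_n}\int_{I_{j-1}}S_t\,dt,\qquad C^n_j=\sigma^n_j(\sigma^n_j)^\top.$$

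These variables are $\mathcal F^n_{j-1}$-measurable. Assumption 2 and Jensen's inequality give

$$S^n_{j+l}-S^n_j=O_2\big((|l|\Delta_n)^{1/2}\big),\qquad\sum_j\mathbb E\int_{I_j}\|S_t-S^n_j\|^2dt\le K\Delta_n.\tag{A.2}$$

For $s\in\mathbb X$, the increments with frozen coefficients are

$$x_j(s)=\sigma\Delta^n_jW,\qquad p_j(s)=\gamma\Delta^n_j\mathcal L,\qquad y_j(s)=\tilde\sigma\Delta^n_jW+\int_{I_j}\!\int_E\tilde\delta\,d(\mu-\nu).$$

The associated measurement errors are

$$\alpha_j(s)=\frac{x_j(s)x_j(s)^\top}{\Delta_n}-\sigma\sigma^\top,\qquad\eta_j(s)=\frac{f(x_j(s)+p_j(s))-x_j(s)x_j(s)^\top}{\Delta_n},$$

$$m(s)=\mathbb E\eta_j(s),\qquad\varepsilon_j(s)=\alpha_j(s)+\eta_j(s)-m(s).$$

An omitted argument means $s=S^n_j$. The increments of $W$ and $\mu$ on $I_j$ are independent of each other and of $\mathcal F^n_{j-1}$.

Finally, let $g(x)=(1-|1-x|)_+$. For $1\le l\le2k$, put $g_l=g((l-\frac12)/k)$, and put $e_l=-1$ for $l\le k$ and $e_l=1$ otherwise. Then

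$$g_{2k+1-l}=g_l,\qquad e_{2k+1-l}=-e_l,\qquad\frac3{2k}\sum_lg_l^2=1+O(k^{-2}).\tag{A.3}$$

We use the Burkholder–Davis–Gundy (BDG) inequality throughout. In particular, $\mathbb E\|\iint U\,d(\mu-\nu)\|^q\le K\,\mathbb E\iint\|U\|^q\,d\nu$ for predictable $U$ and $1\le q\le2$.

## B Auxiliary Lemmas and Theorems

All results of this section hold in both regimes. The first controls the price jumps of infinite variation.

**Lemma B1.** *Each moment of $\varepsilon_j(s)$ is bounded uniformly in $n$ and $s$. For $s,s'\in\mathbb X$ and $\varrho=\|s-s'\|+h^{1/2}$,*

$$\|m(s)\|+\mathbb E\|\eta_j(s)\|^2+\|\mathbb E[\alpha_j(s)\otimes\eta_j(s)]\|\le Kh^{1/2+\delta},$$

$$\|m(s)-m(s')\|\le Kh^{1/2+\delta}\varrho,\qquad\mathbb E\|\eta_j(s)-\eta_j(s')\|^2\le Kh^\delta\varrho^2.$$

**Lemma B2.** *(i) $\max_i\operatorname{dist}(\widehat C_i,\mathcal K)\to0$ in probability, uniformly over models with the same constants.*

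*(ii) Uniformly in $0\le l\le2k$,*

$$\widehat C_{i-k}-C^n_{i+l}=U_{i,l}+O_2(h^{1/2+\delta})+O_1(h),$$

*where $U_{i,l}=O_2(h^{1/2})$ is $\mathcal F^n_{i+2k}$-measurable and $\mathbb E_{i-k}U_{i,l}=0$. In particular, $\|\widehat C_{i-k}-C^n_{i+l}\|\wedge1=O_2(h^{1/2})$.*

*(iii) We have*

$$\widehat C_{i+k}-\widehat C_i=\sum_{l=1}^{2k}\Big(g_ly_{i+l}+\frac{e_l}k\varepsilon_{i+l}\Big)+D_i+R_i,\qquad v\|R_i\|\wedge1=O_1(h^{1/2+\delta}).$$

*There is an $\mathcal F^n_i$-measurable $D^0_i$ such that $\|D_i\|+\|D^0_i\|\le Kh$ and $D_i-D^0_i=O_2(\omega h)$.*

By part (i), we may replace every $H_p$ and $G_p$ by a compactly supported $C^2$ function on $\mathbb S$ that agrees with it near $\mathcal K$. We do so from now on. This is the spatial localization of Li, Todorov and Tauchen (2017).

**Lemma B3.** *Let $f_1$ be a compactly supported $C^1$ function on $\mathbb S$, and let $f_2$ be Lipschitz on $\mathbb X$. Uniformly in $0\le l\le2k$,*

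$$\mathbb E\Big|\Delta_n\sum_if_1(\widehat C_{i-k})f_2(S^n_{i+l})-\int_0^Tf_1(C_t)f_2(S_t)\,dt\Big|\le\omega h^{1/2}.$$

Fix a compactly supported $C^2$ function $F$, and put $L_i=\nabla F(\widehat C_{i-k})$. Define

$$\phi_l(s,L)=\mathbb E\exp\big(\mathrm iv\langle L,g_ly_1(s)+e_l\varepsilon_1(s)/k\rangle\big),\qquad X_i=\sum_{l=1}^{2k}\langle L_i,g_ly_{i+l}+e_l\varepsilon_{i+l}/k\rangle,$$

$$\Psi_i=\sum_{l=1}^{2k}\log\phi_l(S^n_{i+l},L_i),\qquad\mathcal E_i=\exp(\mathrm ivX_i-\Psi_i).$$

We approximate $\log\phi_l$ by

$$\psi_l(s,L)=-\frac{v^2}2\Big(\Delta_ng_l^2\|\langle L,\tilde\sigma\rangle\|^2+\frac2{k^2}\operatorname{tr}\big((L\sigma\sigma^\top)^2\big)\Big)+\Delta_n\int_E\big(e^{\mathrm ivg_l\langle L,\tilde\delta\rangle}-1-\mathrm ivg_l\langle L,\tilde\delta\rangle\big)d\lambda.$$

Put also $\Theta(s,L)=v^{-2}\int_E(1-\cos(v\langle L,\tilde\delta\rangle))\,d\lambda$. For bounded $L$, we have $0\le\Theta\le Kv^{\beta-2}\le Kh^\delta$.

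**Lemma B4.** *We have $|\Psi_i|\le Ka^2$, $\mathbb E_i\mathcal E_i=1$, $\mathbb E_i|\mathcal E_i-1|^2\le\Lambda a^2$, and*

$$\Psi_i=\sum_l\psi_l(S^n_{i+l},L_i)+O_2(\omega a^2h^{1/2}).$$

*In particular,*

$$-\frac3{a^2}\operatorname{Re}\Psi_i=\frac3{2k}\sum_lg_l^2\|\langle L_i,\tilde\sigma^n_{i+l}\rangle\|^2+\frac3{k^2h}\sum_l\operatorname{tr}\big((L_iC^n_{i+l})^2\big)+\frac3k\sum_l\Theta(S^n_{i+l},g_lL_i)+O_2(\omega h^{1/2}).\tag{B.1}$$

The next two results linearize the estimator, first on a block and then globally.

**Theorem B1.** *We have*

$$\log\big(|\widehat\phi_B(F)|\vee\iota\big)=\operatorname{Re}\operatorname{av}_B\Psi+\operatorname{Re}\operatorname{av}_B(\mathcal E-1)+O_1(\omega a^2h^{1/2}).$$

Define

$$M_n(F)=-\frac{3\Delta_n}{a^2}\sum_i\operatorname{Re}(\mathcal E_i-1),$$

$$\mathcal B^\circ_n(F)=\frac6{v^2}\sum_{t\le T}\int_0^1\big(1-\cos(vw\,\Delta F(C)_t)\big)dw,\qquad\widetilde{\mathcal B}_n(F)=6\int_0^T\!\!\int_0^1\Theta(S_t,w\nabla F(C_t))\,dw\,dt.$$

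Note that $4\mathcal B_n(H,G)=\mathcal B^\circ_n(H+G)-\mathcal B^\circ_n(H-G)$.

**Theorem B2.** *We have $\mathbb E|\mathcal B^\circ_n(F)-\widetilde{\mathcal B}_n(F)|\le Kh^{1/2+\delta}$ and*

$$\mathbb E\Big|\sum_B|B|\Delta_n\widehat q_B(F)-[F(C),F(C)]^c_T-\mathcal B^\circ_n(F)-M_n(F)\Big|\le\omega h^{1/2}.$$

## C Proof of Theorem 1

We are in regime (I).

*Step 1: Reduction to a quadratic form.* Put

$$z_{i,l}(F)=\big\langle\nabla F(\widehat C_{i-k}),\,g_l\tilde\sigma^n_{i+l}\Delta^n_{i+l}W+e_l\alpha_{i+l}/k\big\rangle,$$

$$X^c_i=\sum_lz_{i,l}(F),\qquad Q_i(F,F')=\sum_{l\ne l'}z_{i,l}(F)z_{i,l'}(F').$$

The difference $X_i-X^c_i$ is the sum of two martingale terms. One is a compensated jump integral with $\beta$-th absolute moment at most $Kh$. The other is built from the variables $\eta_j-m(S^n_j)$, and has variance at most $Kh^{3/2}$ by Lemma B1. Hence $v|X_i-X^c_i|\wedge1=O_2(h^\delta)$.

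Since $\alpha_j(s)$ and $\Delta^n_jW$ are uncorrelated, (B.1) gives

$$\operatorname{Re}\Psi_i=-\frac{v^2}2\sum_l\mathbb E_{i+l-1}z_{i,l}^2+O_2(h^\delta).$$

By BDG, $\mathbb E|X^c_i|^8\le Kh^4$ and $\sum_l(z_{i,l}^2-\mathbb E_{i+l-1}z_{i,l}^2)=O_2(h^{3/2})$. Using also $|\Psi_i|\le Ka^2$, $vX_i=O_2(a)$ and $h^\delta\le Ka^3$, we obtain

$$\operatorname{Re}(\mathcal E_i-1)=\cos(vX_i)-1-\operatorname{Re}\Psi_i+O_2(a^3)=-\frac{v^2}2Q_i(F,F)+O_2(a^3).$$

Both $\mathcal E_i-1$ and $Q_i$ have zero mean given $\mathcal F^n_i$, so (A.1) applies to the last remainder. Theorem B2 with $F=H\pm G$ now gives

$$\widehat{[H(C),G(C)]^c_T}-[H(C),G(C)]^c_T-\mathcal B_n(H,G)=\frac3{2k}\sum_iQ_i(H,G)+o_{\mathbb P}(\Delta_n^{1/4}).\tag{C.1}$$

The sum on the right does not depend on $a$.

*Step 2: Reduction to constant coefficients.* Let $w_j=\Delta_n^{-1/2}\Delta^n_jW$ and $\theta_n=k\Delta_n^{1/2}$. Then

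$$z_{i,l}(F)=\Delta_n^{1/2}\Big(g_l\,\mathbf c^{(1)}_{i,l}\cdot w_{i+l}+\frac{e_l}{\theta_n}\operatorname{tr}\big(\mathbf c^{(2)}_{i,l}(w_{i+l}w_{i+l}^\top-I)\big)\Big),$$

with bounded $\mathcal F^n_{i+l-1}$-measurable coefficients $\mathbf c_{i,l}$. By (A.2) and Lemma B2(ii), $\sum_i\mathbb E\int_{I_i}\|\mathbf c_{i,l}-\mathbf c_t\|^2dt\le Kh$, where

$$\mathbf c_t(F)=\big(\langle\nabla F(C_t),\tilde\sigma_t\rangle,\ \sigma_t^\top\nabla F(C_t)\sigma_t\big).$$

Collect these coefficients over all the functions involved. Let $\mathbf c^*$ be an adapted step process on a fixed finite partition, with the same bound as $\mathbf c$. Define $Q^*_i$ by using $\mathbf c^*_{t_i}$ in place of $\mathbf c_{i,l}$. Ordering each sum by its larger index makes it a martingale. BDG and the Cauchy–Schwarz inequality therefore give

$$\mathbb E|Q_i-Q^*_i|^2\le Kh^2\Big(\frac1k\sum_l\mathbb E\|\mathbf c_{i,l}-\mathbf c^*_{t_i}\|^4\Big)^{1/2}.$$

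By (A.1) and boundedness of the coefficients,

$$\limsup_n\Delta_n^{-1/2}\,\mathbb E\Big|\frac1k\sum_i(Q_i-Q^*_i)\Big|^2\le K\Big(\mathbb E\int_0^T\|\mathbf c_t-\mathbf c^*_t\|^2dt\Big)^{1/2}.$$

The right side can be made arbitrarily small, and $\Sigma_T$ is the integral of a polynomial in $\mathbf c_t$. It is thus enough to treat step processes.

For a step process, the statistic is a finite linear combination, with $\mathcal F$-measurable weights, of increments of processes

$$t\mapsto\Delta_n^{-1/4}\frac3{2k}\sum_{i:\,t_i\le t}Q_i\tag{C.2}$$

with constant deterministic coefficients. It remains to show that any finite vector of such processes converges stably to a Brownian motion independent of $\mathcal F$, with covariance $\mathcal S(\overline C,V)$ per unit time.

*Step 3: Stable convergence.* We use the following case of Jacod and Shiryaev (2003, Theorem IX.7.28). Let $\xi_j$ be $(\mathcal F^n_j)$-martingale differences with $\sum_j\mathbb E\|\xi_j\|^4\to0$. Suppose that for each $t$, in probability,

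$$\sum_{t_j\le t}\mathbb E_{j-1}[\xi_j\xi_j^\top]\to t\Sigma,\qquad\sum_{t_j\le t}\mathbb E_{j-1}[\xi_j\Delta^n_jM]\to0,$$

where $\Sigma$ is constant and $M$ is any component of $W$ or any bounded martingale orthogonal to $W$. Then the partial sums converge stably to a Brownian motion with covariance $\Sigma$ that is independent of $\mathcal F$.

The vectors $\mathbf w_j=(w_j,w_jw_j^\top-I)$ are centered and i.i.d. Group (C.2) by the larger return index. Up to boundary terms of variance $O(k^2\Delta_n^{3/2})=o(1)$, it is the partial sum of

$$\xi_j=\Delta_n^{3/4}\sum_{l=1}^{2k-1}\mathbf b_{n,l}(\mathbf w_{j-l},\mathbf w_j),\qquad j\ge2k,$$

where the $\mathbf b_{n,l}$ are uniformly bounded deterministic bilinear maps. We check the conditions in turn.

- We have $\mathbb E\|\xi_j\|^4\le K\Delta_n^3k^2\le K\Delta_n^2$.
- The matrices $\mathbb E_{j-1}[\xi_j\xi_j^\top]$ are $2k$-dependent, so their sum has variance $O(k\Delta_n)\to0$. The limit of its mean is the limiting covariance of (C.2), computed in Step 4.
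- If $M$ is a component of $W$, the second sum is centered with variance $O(\Delta_n^{3/2}k^2)\to0$.
- If $M$ is orthogonal to $W$, the second sum vanishes, because $\mathbf w_j$ is a stochastic integral with respect to $W$.

*Step 4: The covariance.* Let $\varphi(x)=\int g(y)g(y+x)\,dy$. It equals $\frac23-x^2+\frac12|x|^3$ for $|x|\le1$, and $\frac16(2-|x|)_+^3$ otherwise. With $x=(i'-i)/k$, independence and Riemann approximation give, uniformly in $i,i'$,

$$\mathbb E[Q_i(H,G)Q_{i'}(H',G')]=h^2\big(P_x(H,H')P_x(G,G')+P_x(H,G')P_x(G,H')+o(1)\big),$$

where $P_x=\varphi(x)\overline C-\theta^{-2}\varphi''(x)V$. The left side is zero for $|x|\ge2$. The limiting covariance per unit time is therefore $\frac{9\theta}4\int_{-2}^2\{P_x,P_x\}\,dx$. Since

$$\int\varphi^2=\frac{151}{315},\qquad-\int\varphi\varphi''=\frac23,\qquad\int(\varphi'')^2=\frac83,$$

it equals $\mathcal S(\overline C,V)$. This proves (5).

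*Step 5: The bias.* In case (a), (4) gives $\mathcal B_n=O_{\mathbb P}(a^{\rho-2}h^{1-\rho/2})=o_{\mathbb P}(\Delta_n^{1/4})$.

In case (b), use $|\sin x\sin y|\le|x|\wedge|y|\wedge1$ and $1/v\le\Delta_n^{1/5}$ to get

$$\Delta_n^{-1/4}|\mathcal B_n|\le\frac Ka\sum_{t\le T}\big(|\Delta H(C)_t|\wedge|\Delta G(C)_t|\wedge\Delta_n^{1/5}\big).$$

The sum tends to zero almost surely by dominated convergence. It is therefore $o_{\mathbb P}(a^*_n)$ for some deterministic $a^*_n\to0$, and any admissible $a_n\ge a^*_n$ will do. ∎

## D Proof of Theorem 2

By (A.1) and Lemma B4, $a^{-2}\operatorname{av}_B(\mathcal E-1)=O_2(h^\delta)$. Each block covers a time interval of length at most $K/v\le Kh^\delta$. Theorem B1, (B.1), (A.2) and Lemma B2(ii) therefore give, with $B$ the block containing $i$,

$$\widehat q_B(F)=\|\langle\nabla F(C^n_i),\tilde\sigma^n_i\rangle\|^2+O_1(h^\delta),\qquad\widehat V_B(F,F')=V(C^n_i;F,F')+O_1(h^\delta).$$

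Moreover, $|\widehat V_B|\le K$ and $|\widehat q_B|\le Ka^{-2}\le K\log^2(1/\Delta_n)$. Since $\mathcal S$ is quadratic, substituting these approximations changes $\widehat\Sigma_T$ by $O(h^\delta)$ in $L^1$. The resulting sum converges to $\Sigma_T$ by (A.2). ∎

## E Proof of Theorem 4

### E.1 The upper bound

In regime (II), Lemma B4 and (A.1) give $\mathbb E|M_n(F)|\le\Lambda h^{1/2}$. By Theorem B2 and (4), the spatially localized estimator has mean absolute error at most

$$K\Delta_n^{1/4-Ka_0}+3Av^{\rho-2},$$

where $K$ does not depend on $a_0$ or on the model. The second term is of order $\mathfrak r_n$. The first is $o(\mathfrak r_n)$ if $Ka_0<(\rho-1)/4$. Markov's inequality and Lemma B2(i) give part (i).

### E.2 The lower bounds

*Step 1: A submodel.* Let $c_0$ be the interior point in the statement. Choose $c_1\in\mathbb S$ that is orthogonal to neither $\nabla H(c_0)$ nor $\nabla G(c_0)$. After shrinking $c_1$, the eigenvalues of $c_0^{-1}c_1$ lie in $[-\frac14,\frac14]$, and for $|y|\le1$ we have

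$$c_0+yc_1\in\mathcal K,\qquad q(y):=\langle\nabla H(c_0+yc_1),c_1\rangle\langle\nabla G(c_0+yc_1),c_1\rangle\ne0.$$

Call $(\tau,\pi)$ *admissible* if $\tau\in[1,2]$ and $\pi$ is a symmetric Lévy measure with $\int(|x|\wedge1)^\rho\pi(dx)\le1$. Let $\Xi$ be the Lévy process with

$$\mathbb Ee^{\mathrm im\Xi_t}=e^{-t\ell(m)},\qquad\ell(m)=\frac{\tau m^2}2+\int(1-\cos mx)\,\pi(dx).$$

Set $C_t=c_0+c_1\sin\Xi_t$ and $Y_t=\int_0^tC_s^{1/2}dW'_s$, where the Brownian motion $W'$ is independent of $\Xi$.

By Itô's formula, (2) holds with $J^\sigma=0$, bounded $\tilde b$ and $\tilde\sigma$, and $\tilde\delta_t(x)=c_1(\sin(\Xi_{t-}+x)-\sin\Xi_{t-})$. We may take $\Gamma(x)=K(|x|\wedge1)$. Also $\mathbb E\|S_t-S_s\|^2\le K\mathbb E(|\Xi_t-\Xi_s|^2\wedge1)\le K|t-s|$. All these models therefore belong to $\mathcal P_\rho$ when $A$ is large.

The estimand is $\vartheta=\tau I$, where

$$I=\int_0^Tq(\sin\Xi_t)\cos^2\Xi_t\,dt.$$

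The integrand is a Lipschitz function of $C_t$, and it extends to a bounded Lipschitz function on $\mathbb S$. By Lemma B2(ii) and (A.2), the plug-in estimator $\widehat I$ satisfies $\mathbb E|\widehat I-I|\le Kh^{1/2}$.

The density of $\Xi_t$ modulo $2\pi$ is at most $K(1+t^{-1/2})$. Hence the expected time during which $|\cos\Xi_t|\le x$ is at most $Kx$. By Markov's inequality, there is $c_*>0$ such that $\mathbb P(|I|<2c_*)\le1/10$ for every admissible pair.

*Step 2: Low frequencies determine the law of the data.* We show that there is a constant $K_1$ with the following property. Put $M=(8K_1\log(1/\Delta_n)/h)^{1/2}$. If two admissible exponents $\ell_0,\ell_1$ agree on $[-M,M]$, then the laws of the observations satisfy

$$\|\mathbb P_0-\mathbb P_1\|_{TV}\le K\Delta_n^{1/4}.\tag{E.1}$$

Given $\Xi=x$, the returns are independent centered Gaussian vectors with covariances $\int_{I_j}(c_0+c_1\sin x_t)\,dt$. Fix an event determined by the returns, and let $P(x)$ be its conditional probability. Replace $\Xi$ by its piecewise constant interpolation on a grid of mesh $h/J$. As $J\to\infty$, the covariances converge almost surely, and so does $P$. It is therefore enough to prove a bound that is uniform in $J$.

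Exchange the grid increments of the first process for those of the second, one at a time. Let $p_j(y)$ be the expectation of $P$ when the $j$-th increment equals $y$, the earlier increments have exponent $\ell_1$, and the later ones have exponent $\ell_0$. This function is $2\pi$-periodic. We extend it analytically.

Each of the next $J$ increments contains an independent $N(0,h/J)$ summand; we continue the process beyond $T$ if necessary. Let $Z\sim N(0,h)$ be the sum of these summands. Shifting each of them by $-y/J$ gives

$$p_j(y)=\mathbb E\Big[P(x+y\varrho)\exp\Big(\frac{yZ}h-\frac{y^2}{2h}\Big)\Big].\tag{E.2}$$

Here $x$ is the random path with $j$-th increment zero. The deterministic function $\varrho$ takes values in $[0,1]$ and vanishes outside an interval of length $h$.

Now let $y$ be complex with $|\operatorname{Im}y|=z<1$. The modulus of the exponential in (E.2) has mean $e^{z^2/(2h)}$. To bound $P$, apply a fixed linear transformation to the returns that makes $c_0$ the identity and $c_1$ diagonal. The coordinates of the returns, divided by $\Delta_n^{1/2}$, then have variances $w$ that are analytic in $y$, with $|w-1|\le\frac12$ and $|\operatorname{Im}w|\le z/2$. At most $d(k+1)$ of them depend on $y$. For each of these,

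$$\int\big|(2\pi w)^{-1/2}e^{-t^2/(2w)}\big|\,dt=\Big(1+\frac{(\operatorname{Im}w)^2}{(\operatorname{Re}w)^2}\Big)^{1/4}\le e^{z^2/4}.$$

Thus (E.2) defines an analytic function on the strip $|\operatorname{Im}y|<1$, with $|p_j(y)|\le e^{K_1z^2/h}$ for a constant $K_1$. It is periodic there by the identity theorem. Shifting the contour bounds its Fourier coefficients:

$$|\widehat p_j(m)|\le\exp(-|m|z+K_1z^2/h),\qquad m\in\mathbb Z,\quad0<z<1.$$

Take $z=Mh/(2K_1)$. Then $h^{1/2}\le z<1$, and $|\widehat p_j(m)|\le e^{-|m|z/2}$ for $|m|>M$.

The $j$-th exchange changes the probability of the event by $\sum_m\widehat p_j(m)(e^{-h\ell_1(m)/J}-e^{-h\ell_0(m)/J})$. There are at most $TJ/h$ exchanges, and both exponents lie between $0$ and $Km^2$. The total change is therefore at most

$$K\sum_{|m|>M}m^2e^{-|m|z/2}\le Kz^{-3}e^{-Mz/4}=Kz^{-3}\Delta_n\le K\Delta_n^{1/4}.$$

This proves (E.1).

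*Step 3: Two hypotheses.* Choose a smooth, even, $2\pi$-periodic function that equals $x^2/2$ on $[-1,1]$. It has an expansion $\sum_{j\ge1}\mathsf f_j(1-\cos jx)$ with rapidly decreasing coefficients. For $\tau_n>0$, let $\pi^\pm_n$ put mass $\tau_nM^2\mathsf f_j^\pm/2$ at each of the points $j/M$ and $-j/M$, where $\mathsf f_j^\pm$ are the positive and negative parts of $\mathsf f_j$. Then, for a constant $K_2\ge1$,

$$\int(1-\cos mx)(\pi^+_n-\pi^-_n)(dx)=\frac{\tau_nm^2}2\quad(|m|\le M),\qquad\int|x|^\rho\pi^\pm_n(dx)\le K_2\tau_nM^{2-\rho}.$$

So (E.1) applies to $(\tau+\tau_n,\pi+\pi^-_n)$ and $(\tau,\pi+\pi^+_n)$ whenever both pairs are admissible.

Suppose that $|I|\ge2c_*$, and that $|\widehat\vartheta_n-\vartheta|$ and $|\widehat I-I|$ are both at most $c_*\tau_n/8$. Then $\widehat\vartheta_n/\widehat I$ is within $3\tau_n/8$ of the true diffusion coefficient, so it identifies the hypothesis. By (E.1), every test has average error probability at least $\frac12-o(1)$. Consequently, if $h^{1/2}/\tau_n\to0$, the two models satisfy

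$$\frac12\sum_{b=0,1}\mathbb P_b\big(|\widehat\vartheta_n-\vartheta|>c_*\tau_n/8\big)\ge\frac12-\frac1{10}-o(1)\ge\frac13\tag{E.3}$$

for large $n$, uniformly in $(\tau,\pi)$. Take $(\tau,\pi)=(1,0)$ and $\tau_n=M^{\rho-2}/K_2\asymp\mathfrak r_n$. This proves part (ii).

*Step 4: A single model.* Write $M_n$ for $M$. Choose $n_1<n_2<\cdots$ and put $\tau_{n_j}=2^{-j}M_{n_j}^{\rho-2}/K_2$. If $n_j$ grows fast enough, then $h_{n_j}^{1/2}/\tau_{n_j}\to0$ and $c_{n_j}\mathfrak r_{n_j}\le c_*\tau_{n_j}/8$. For a sequence of signs $(s_j)$, the pair

$$\tau=1+\sum_j\tau_{n_j}1_{\{s_j=-\}},\qquad\pi=\sum_j\pi^{s_j}_{n_j}$$

is admissible. Draw the signs independently and uniformly. Condition on all signs but the $j$-th and apply (E.3). For all large $j$, the probability of $|\widehat\vartheta_{n_j}-\vartheta|>c_{n_j}\mathfrak r_{n_j}$, averaged over the signs, is then at least $1/3$. By the reverse Fatou lemma, its upper limit is at least $1/3$ for some sequence of signs. This proves part (iii). ∎

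## F Proof of Theorem 5

Replacing $\pi$ by $\pi_0$ changes $\widetilde{\mathcal B}_n(F)$ by $O(v^{r-2})=o(\Delta_n^{1/4})$. By the homogeneity of $\pi_0$ and Theorem B2,

$$\mathcal B_n(H,G)=\mathsf b\,v^{\beta_0-2}+o_{\mathbb P}(\Delta_n^{1/4}),$$

where the random variable $\mathsf b$ depends on neither $n$ nor $a$. Put $x=2^{\beta_0-2}$. The quadratic form in (C.1) is the same for $a$, $2a$ and $4a$, so

$$D'=(1-x)\,\mathsf b\,v^{\beta_0-2}+o_{\mathbb P}(\Delta_n^{1/4}),\qquad D''-xD'=o_{\mathbb P}(\Delta_n^{1/4}).$$

Projection onto an interval containing $x$ does not increase the distance to $x$. Hence

$$\Big|\frac{D'}{1-\widehat x}-\frac{D'}{1-x}\Big|\le\frac{|D''-xD'|}{(1-2^{\bar\beta-2})^2}=o_{\mathbb P}(\Delta_n^{1/4}).$$

Thus $D'/(1-\widehat x)=\mathcal B_n(H,G)+o_{\mathbb P}(\Delta_n^{1/4})$, and (5) gives the result. ∎

## G Proofs of Auxiliary Lemmas and Theorems

We repeatedly use $\|\nabla^qf\|\le Ku^{2-q}$ for $0\le q\le3$. In particular,

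$$\|f(x+p)-f(x)\|\le Ku(\|p\|\wedge u),\qquad\|\nabla f(x+p)-\nabla f(x)\|\le K(\|p\|\wedge u).\tag{G.1}$$

### G.1 Proof of Lemma B1

Write $x=x_1(s)$ and $p=p_1(s)$, and use primes for $s'$. By Gaussian tail bounds, all moments of $f(x)-xx^\top$ are smaller than any power of $\Delta_n$. We may therefore replace $\eta_1(s)$ by $(f(x+p)-f(x))/\Delta_n$, which is bounded by $K\log^2(1/\Delta_n)$.

BDG gives

$$\mathbb E(\|p\|\wedge u)^2\le u^{2-r'}\mathbb E\|p\|^{r'}\le K\Delta_nu^{2-r'}\|\gamma\|^{r'}.\tag{G.2}$$

Since $r'<3/2$, we have $u^{2-r'}\le Kh^{1/2+\delta}$. Together with (G.1), this proves the bound on $\mathbb E\|\eta_1(s)\|^2$ and the claim about moments.

Next put $\mathcal A(y,\gamma)=\int_E(f(y+\gamma\zeta)-f(y)-\nabla f(y)\gamma\zeta)\,d\lambda$. The inequality $t^2\wedge ut\le u^{2-r'}t^{r'}$ yields

$$\|\mathcal A\|+\|\partial_\gamma\mathcal A\|+u\|\partial_y\mathcal A\|\le Ku^{2-r'}.$$

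Since $W$ and $\mathcal L$ are independent, Itô's formula gives

$$\mathbb E[f(x+p)-f(x)\mid W]=\int_0^{\Delta_n}\mathbb E[\mathcal A(x+\gamma\mathcal L_t,\gamma)\mid W]\,dt.$$

This proves the bounds on $m(s)$ and $\mathbb E[\alpha_1(s)\otimes\eta_1(s)]$. It also proves the bound on $m(s)-m(s')$, because $\mathbb E\|x-x'+(\gamma-\gamma')\mathcal L_t\|\le Ku\|s-s'\|$.

Finally, (G.1) gives

$$\|f(x+p)-f(x)-f(x'+p')+f(x')\|\le Ku(\|p-p'\|\wedge u)+K\|x-x'\|(\|p\|\wedge u).$$

By (G.2) and independence, the second moment of the right side is at most $K\Delta_n^2\log^2(1/\Delta_n)u^{2-r'}\varrho^{r'}$. Since $\varrho\ge h^{1/2}$, we have $u^{2-r'}\varrho^{r'}\le(uh^{-1/2})^{2-r'}\varrho^2\le Kh^\delta\varrho^2$. ∎

### G.2 Proof of Lemma B2

We first show that

$$\frac{f(\Delta^n_jY)}{\Delta_n}=\frac1{\Delta_n}\int_{I_j}C_t\,dt+\varepsilon_j+m(S^n_j)+\mathsf d_j+\mathsf m_j+\mathsf r_j.\tag{G.3}$$

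Here $\|\mathsf d_j\|\le Kh$ and $\mathsf d_j=O_2(\omega h)$, the $\mathsf m_j=O_2(u)$ are martingale differences, and $\mathsf r_j=O_1(h^{1+\delta})$.

Let $Y^0=Y-J^Y$. By (G.1) and $r<1$,

$$\mathbb E\sum_j\|f(\Delta^n_jY)-f(\Delta^n_jY^0)\|\le Ku\,\mathbb E\sum_{t\le T}(\|\Delta J^Y_t\|\wedge u)\le Ku^{2-r}\le Kh^{1+\delta}.$$

So the effect of $J^Y$ can be placed in $\mathsf r_j$. Write $\Delta^n_jY^0=x_j+p_j+\varrho_j$, where $\varrho_j$ is the sum of

$$\varrho^b_j=\int_{I_j}b_t\,dt,\qquad\varrho^c_j=\int_{I_j}(\sigma_t-\sigma^n_j)\,dW_t,\qquad\varrho^d_j=\int_{I_j}(\gamma_t-\gamma^n_j)\,d\mathcal L_t.$$

Each of these is $O_2(\Delta_n)$ by (A.2). What remains to be accounted for in (G.3) is

$$T_j=\frac1{\Delta_n}\Big(f(x_j+p_j+\varrho_j)-f(x_j+p_j)-\int_{I_j}(C_t-C^n_j)\,dt\Big)=O_2(u).$$

Take $\mathsf m_j=T_j-\mathbb E_{j-1}T_j$. Put $\varpi_j=\|p_j\|\wedge u+\|x_j\|1_{\{\|x_j\|>u\}}$, which is $O_2(h^{1+\delta})$ by (G.2). Taylor's formula and (G.1) give

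$$f(x_j+p_j+\varrho_j)-f(x_j+p_j)=x_j\varrho_j^\top+\varrho_jx_j^\top+O\big(\varpi_j\|\varrho_j\|+\|\varrho_j\|^2\big).$$

Continuous and purely discontinuous martingales are orthogonal, so $\mathbb E_{j-1}[x_j(\varrho^d_j)^\top]=0$. The Itô isometry gives

$$\mathbb E_{j-1}\int_{I_j}(C_t-C^n_j)\,dt=\mathbb E_{j-1}\big[x_j(\varrho^c_j)^\top+\varrho^c_jx_j^\top+\varrho^c_j(\varrho^c_j)^\top\big].$$

Hence $\mathbb E_{j-1}T_j=\mathsf d_j+O_1(h^{1+\delta})$, where

$$\mathsf d_j=\Delta_n^{-1}\mathbb E_{j-1}\big[x_j(\varrho^b_j)^\top+\varrho^b_jx_j^\top\big].$$

Clearly $\|\mathsf d_j\|\le Kh$. Replacing $b_t$ by $b_t-b_{t-\Delta_n}$ leaves $\mathsf d_j$ unchanged. Continuity of translations in $L^2(dt\otimes d\mathbb P)$ then gives $\mathsf d_j=O_2(\omega h)$. This proves (G.3).

*(i)* The average of $C$ over a window lies in $\mathcal K$. Consider the window averages of the other terms in (G.3), noting that there are $O(k^2)$ windows.

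- Those of $\varepsilon_j$ have sixth moments at most $Kk^{-3}$.
- Those of $m(S^n_j)+\mathsf d_j$ are at most $Kh^{1/2}$.
- The second moments of those of $\mathsf m_j$ sum to at most $Ku^2/(k\Delta_n)\to0$.
- Those of $\mathsf r_j$ are all at most $k^{-1}\sum_j\|\mathsf r_j\|$, whose mean is $O(h^\delta)$.

In each case the maximum over windows tends to zero in probability.

*(ii)* By (A.2), $C^n_{i+l}$ differs from the average of $C$ over $I_{i+l}$ by $O_2(h)$. The difference between the averages of $C$ over $(t_{i-k},t_i]$ and over $I_{i+l}$ is the integral, with respect to $C$, of a bounded deterministic function on $(t_{i-k},t_{i+2k}]$. Let $U_{i,l}$ be the martingale part of this integral plus $k^{-1}\sum_{j=i-k+1}^i\varepsilon_j$.

The drift contributes $O(h)$. The jumps of $J^\sigma$ are bounded, so $\mathbb E\sum_t\|\Delta J^\sigma_t\|\le K$, and they contribute $O_1(h)$. Lemma B1 and (G.3) bound the other terms.

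*(iii)* Integration by parts gives

$$\frac1h\sum_le_l\int_{I_{i+l}}C_t\,dt=\int g\Big(\frac{t-t_i}h\Big)dC_t.$$

By (A.2), the martingale part of the right side is $\sum_lg_ly_{i+l}+O_2(h^{3/2})$. Its $J^\sigma$ part, say $R'_i$, satisfies

$$\Delta_n\sum_i\mathbb E(v\|R'_i\|\wedge1)\le Kh\,\mathbb E\sum_t(v\|\Delta J^\sigma_t\|\wedge1)\le Khv^r\le Kh^{1/2+\delta}.$$

By Lemma B1 and (A.2),

$$\frac1k\sum_le_l\,m(S^n_{i+l})=\frac1k\sum_{l\le k}\big(m(S^n_{i+l+k})-m(S^n_{i+l})\big)=O_2(h^{1+\delta}).$$

The terms $\mathsf m_j$ contribute $O_2(uk^{-1/2})$, and the terms $\mathsf r_j$ contribute $O_1(h^{1+\delta})$. Place all these remainders in $R_i$. Since $vh^{1+\delta}=ah^{1/2+\delta}$, the bound on $R_i$ follows. Finally, set

$$D_i=\int g\Big(\frac{t-t_i}h\Big)\tilde b_t\,dt+\frac1k\sum_le_l\mathsf d_{i+l},\qquad D^0_i=\int g\Big(\frac{t-t_i}h\Big)\tilde b_{t-2h}\,dt.$$

Continuity of translations gives $D_i-D^0_i=O_2(\omega h)$. ∎

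### G.3 Proof of Lemma B3

By (A.2), the sum $\Delta_n\sum_if_1(C^n_{i+l})f_2(S^n_{i+l})$ differs from the integral by $O(h)$ in $L^1$. By Lemma B2(ii),

$$\big(f_1(\widehat C_{i-k})-f_1(C^n_{i+l})\big)f_2(S^n_{i+l})=\Big\langle f_2(S^n_{i+l})\int_0^1\nabla f_1(C^n_{i+l}+wU_{i,l})\,dw,\ U_{i,l}\Big\rangle+O_1(h^{1/2+\delta}).$$

The gradient $\nabla f_1$ is bounded and uniformly continuous. So the first argument of the inner product differs from $f_2(S^n_{i-k})\nabla f_1(C^n_{i-k})$ by $O_2(\omega)$, and making this replacement costs $O_1(\omega h^{1/2})$. The new coefficient is $\mathcal F^n_{i-k}$-measurable. By (A.1), the resulting sum is $O(h)$ in $L^2$. ∎

### G.4 Proof of Lemma B4

Fix $s$ and a bounded $L$. Put $P=vg_l\langle L,y_1(s)\rangle$ and $Q=ve_l\langle L,\varepsilon_1(s)\rangle/k$. Both are centered, and $\|P\|_{L^2}+\|Q\|_{L^4}\le Kv\Delta_n^{1/2}$. Hence $|\phi_l-1|\le Kv^2\Delta_n$. The principal logarithm is therefore defined, and $|\Psi_i|\le Kkv^2\Delta_n=Ka^2$.

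Successive conditioning gives $\mathbb E_i\mathcal E_i=1$. The variance bound follows from $|\mathcal E_i-1|\le\Lambda a^2+v|X_i|$ and $\mathbb E_iX_i^2\le Kh$.

For the expansion, write

$$\phi_l-1=\mathbb E(e^{\mathrm iP}-1)+\mathbb E(e^{\mathrm iQ}-1)+\mathbb E(e^{\mathrm iP}-1)(e^{\mathrm iQ}-1).$$

We work up to errors $O(\omega v^2\Delta_nh^{1/2})$. These include $v^3\Delta_n^{3/2}$, because $v\Delta_n^{1/2}\asymp ah^{1/2}$. To this precision, $\log\phi_l=\phi_l-1$, and the three terms are as follows.

- The first is the Lévy–Khintchine exponent of $P$.
- The second is $-\frac12\mathbb EQ^2$. By Lemma B1, this is $-v^2k^{-2}\operatorname{tr}((L\sigma\sigma^\top)^2)$.
- The third is $\mathrm i\,\mathbb E[(e^{\mathrm iP}-1)Q]$.

Let $P^c$ be the Gaussian part of $P$. The variable $\alpha_1(s)$ is centered, even in $\Delta^n_1W$, and independent of $\mu$. Hence

$$\|\mathbb E[e^{\mathrm iP}\alpha_1(s)]\|\le\|\mathbb E[(\cos P^c-1)\alpha_1(s)]\|\le Kv^2\Delta_n,$$

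so the contribution of $\alpha_1(s)$ to the third term is negligible. We conclude that

$$\log\phi_l(s,L)=\psi_l(s,L)+e_l\Upsilon(s,L,g_l)+O(\omega v^2\Delta_nh^{1/2}),$$

where

$$\Upsilon(s,L,w)=\frac{\mathrm iv}k\,\mathbb E\big[(e^{\mathrm ivw\langle L,y_1(s)\rangle}-1)\langle L,\eta_1(s)-m(s)\rangle\big].$$

The term $\Upsilon$ describes the interaction between price jumps and volatility. It need not be negligible for a single $l$, but $\sum_le_l\Upsilon(s,L,g_l)=0$ by (A.3). Moreover, Lemma B1 and the Cauchy–Schwarz inequality give

$$|\Upsilon(s,L,g_l)-\Upsilon(s',L,g_l)|\le Kv^2\Delta_nh^\delta\big(\|s-s'\|+h^{1/2}\big).$$

Subtracting the values at $S^n_i$ and using (A.2), we obtain $\sum_le_l\Upsilon(S^n_{i+l},L_i,g_l)=O_2(a^2h^{1/2+\delta})$. This proves the expansion of $\Psi_i$. Taking real parts gives (B.1). ∎

### G.5 Proof of Theorem B1

For real $x,y$ we have $|e^{\mathrm ix}-\mathrm ix-e^{\mathrm iy}+\mathrm iy|\le|x-y|(|x|+|y|)$. With the Cauchy–Schwarz inequality, this shows that $\psi_l$ is Lipschitz in $(s,L)$, for bounded $L$, with constant $Kv^2\Delta_n$. Define

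$$\Psi^0_i=\sum_l\psi_l(S^n_i,\nabla F(C^n_i)),\qquad\Phi_i=\Psi_i+\mathrm iv\langle L_i,D_i\rangle,\qquad\Phi^0_i=\Psi^0_i+\mathrm iv\langle L_i,D^0_i\rangle.$$

The variable $\Psi^0_i$ is defined for negative $i$ as well. Let $\Phi^B$ be the average of $\Psi^0_i$ over the $N$ indices preceding $B$. All these variables are bounded by $Ka^2$. For $i\in B$, both $\Phi^0_i$ and $\Phi^B$ are $\mathcal F^n_i$-measurable.

Put $\varkappa=a^{3/2}h^{1/4}$, so that $\Lambda\varkappa^2=\omega a^2h^{1/2}$. Lemmas B2 and B4 and (A.2) give

$$\Phi_i-\Phi^0_i=O_2(\omega ah^{1/2}),\qquad\Phi^0_i-\Phi^B=O_2\big(a^2(N\Delta_n)^{1/2}+ah^{1/2}\big)=O_2(\varkappa).\tag{G.4}$$

For the second bound we used $|\Psi^0_i-\Phi^B|^2\le N^{-1}\sum_{l=1}^{3N}|\Psi^0_i-\Psi^0_{i-l}|^2$.

By Lemma B2(iii), the $i$-th summand of $\widehat\phi_B(F)$ is $\mathcal E_ie^{\Phi_i}+O(v\|R_i\|\wedge1)$. Expanding $e^{\Phi_i-\Phi^B}$ gives $\widehat\phi_B(F)=e^{\Phi^B}(1+z'_B+z''_B)$, where

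$$z'_B=\operatorname{av}_B(\mathcal E-1)+\operatorname{av}_B(\Phi-\Phi^B),$$

$$z''_B=\operatorname{av}_B\big[(\mathcal E-1)(\Phi^0-\Phi^B)\big]+\operatorname{av}_B\big[(\mathcal E-1)(\Phi-\Phi^0)\big]+O\Big(\Lambda\operatorname{av}_B\big[|\Phi-\Phi^B|^2+v\|R\|\wedge1\big]\Big).$$

By (A.1), Lemma B4 and (G.4), $z'_B=O_2(\Lambda\varkappa)$. We bound the three terms of $z''_B$ separately.

- The summands of the first have zero mean given $\mathcal F^n_i$ and are $O_2(\Lambda a\varkappa)$. By (A.1), the term is $O_2(\Lambda\varkappa^2)$.
- The second is $O_1(\omega a^2h^{1/2})$ by the Cauchy–Schwarz inequality.
- The third is $O_1(\Lambda\varkappa^2+\Lambda h^{1/2+\delta})$.

Hence $z''_B=O_1(\omega a^2h^{1/2})$.

Let $z=z'_B+z''_B$. In both regimes $\iota\le\frac12e^{-Ka^2}$ for large $n$, so the floor is inactive when $|z|\le\frac12$. When $|z|>\frac12$, the logarithm has modulus at most $\log(1/\iota)\le\Lambda$. In either case,

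$$\big|\log(|\widehat\phi_B(F)|\vee\iota)-\operatorname{Re}\Phi^B-\operatorname{Re}z\big|\le\Lambda(|z|^2\wedge|z|)\le\Lambda\big(|z'_B|^2+|z''_B|\big).$$

The right side is $O_1(\omega a^2h^{1/2})$. Since $\operatorname{Re}\Phi_i=\operatorname{Re}\Psi_i$, the result follows. ∎

### G.6 Proof of Theorem B2

By Theorem B1, up to an $L^1$ error $\omega h^{1/2}$,

$$\sum_B|B|\Delta_n\widehat q_B(F)=M_n(F)+\Delta_n\sum_i\Big(-\frac3{a^2}\operatorname{Re}\Psi_i-\frac3{kh}V(\widehat C_{i-k};F,F)\Big).$$

Insert (B.1). The summands in its first two terms are finite sums of products $f_1(\widehat C_{i-k})f_2(S^n_{i+l})$, so Lemma B3 applies. To the same precision, and using (A.3), the first term sums to $[F(C),F(C)]^c_T$. The second sums to $\frac3{kh}\int_0^TV_t(F,F)\,dt$, which cancels the correction term by another application of Lemma B3.

For the third term, use $|\cos x-\cos y|\le|x-y|\big((|x|\vee|y|)\wedge1\big)$ and the Cauchy–Schwarz inequality. They show that $\Theta$ is Lipschitz in $(s,L)$, for bounded $L$, with constant

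$$Kv^{-1}\Big(\int_E(v\Gamma\wedge1)^2d\lambda\Big)^{1/2}\le Kv^{\beta/2-1}\le Kh^\delta.$$

By (A.2) and Lemma B2(ii), the third term therefore sums to $\widetilde{\mathcal B}_n(F)$, with $L^1$ error $O(h^{1/2+\delta})$.

It remains to compare $\widetilde{\mathcal B}_n(F)$ with $\mathcal B^\circ_n(F)$. Let $M^d$ be the compensated jump integral in (2). Then $\widetilde{\mathcal B}_n(F)$ is the compensator at time $T$ of

$$\frac6{v^2}\sum_{t\le T}\int_0^1\Big(1-\cos\big(vw\langle\nabla F(C_{t-}),\Delta M^d_t\rangle\big)\Big)dw.\tag{G.5}$$

The difference between the two has variance at most $Kv^{-4}\int_E(v\Gamma\wedge1)^4d\lambda\le Kv^{\beta-4}$. Also,

$$\big|\Delta F(C)_t-\langle\nabla F(C_{t-}),\Delta M^d_t\rangle\big|\le K\big(\|\Delta M^d_t\|^2+\|\Delta J^\sigma_t\|\big).$$

So the $L^1$ distance between (G.5) and $\mathcal B^\circ_n(F)$ is at most

$$\frac K{v^2}\Big(\int_E(v\Gamma^2\wedge1)\,d\lambda+\mathbb E\sum_{t\le T}(v\|\Delta J^\sigma_t\|\wedge1)\Big)\le K\big(v^{\beta/2-2}+v^{r-2}\big).$$

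Because $\beta<2$ and $r<1$, both $v^{\beta/2-2}$ and $v^{r-2}$ are $O(h^{1/2+\delta})$. This proves both claims. ∎
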